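# History-Independent k-Median and k-Means with Constant Recourse via Randomly Graded Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering of user data must be revised whenever a user joins or asks to be removed. Ideally the revised centers carry no trace of the removed data, and almost all of them stay where they were. We show that both requirements can be met at constant-factor accuracy for $k$-median and $k$-means in every metric space. Our randomized polynomial-time algorithm orders the data points. For every $k$, the first $k$ points have expected cost $O(1)$ times the optimum, and inserting, deleting or reweighting any one point changes $O(1)$ of them in expectation. The constants do not depend on $k$, the number of points, the dimension or the aspect ratio. The order depends only on the current dataset and the random seed, so unlearning is exact. We also show that randomness is necessary: a deterministic constant-factor rule that selects its centers from the current dataset must change $\Omega(k)$ of them on some update.

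## 1 Introduction

Cluster centers serve as prototypes, features and routing targets in larger learning systems, and the data behind them keeps changing. This places two demands on a clustering algorithm. When a user withdraws a record, *exact unlearning* requires the new centers to be distributed as if the record had never been collected [1]. Because every moved center triggers work downstream, *consistent clustering* requires each update to change few centers [2]. The number of changed centers is called the recourse. Retraining from scratch meets the first demand, but it can replace all $k$ centers after one deletion.

Łącki et al. [3] asked whether $k$-clustering is possible with $o(k)$ recourse at each insertion and deletion, and answered this for $k$-center. For $k$-median and $k$-means, the established route to low recourse is to keep old centers for as long as they remain adequate [4, 5, 6]. Such a solution depends on the past, including the deleted points. A history-independent algorithm faces a harder task. It must assign a solution to every dataset at once, so that all adjacent datasets receive nearly the same solution. We know of no earlier constant-factor algorithm that does this in general metrics with even $o(k)$ changes.

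We obtain $O(1)$ expected changes, which is optimal (Theorem 3.1). The bound holds for every individual update, with no amortization and no averaging over the deleted point. One ordering of the data achieves it for all $k$.

Our starting observation is that a sum of distances can be traded for a maximum. Give each point a heavy-tailed random label, so that a group of total weight $W$ typically contains a label of order $W$. Then solve $k$-center with distances scaled by the labels. This weighted $k$-center problem has a stable solution built from random greedy nets (Lemmas 3.5 and 3.6).

Independent labels are not accurate enough. Take $k$ tight groups of $c\log k$ unit-weight points and one singleton, all at mutual distance one. For small $c$, some group is likely to receive only small labels and lose its center to the singleton, at a cost of $\Omega(\log k)$ times the optimum. One would like each point to correct its label by measuring the weight around it. In a general metric, however, one new point can affect the measurements of arbitrarily many others.

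We therefore let only net points measure, inside disjoint balls, and we retire each of them at a rate equal to the progress of its measurement. A disagreement between two runs on adjacent datasets then disappears at the same rate at which it affects the output. Its total effect over all distance scales is constant (Lemma 3.4).

The guarantee extends directly to sequences and batches of requests (Corollary 3.8). It cannot be derandomized, even in Euclidean space (Proposition 3.7).

### 1.1 Related Works

**Consistent clustering.** Lattanzi and Vassilvitskii [2] and Fichtenberger et al. [4] bound the total recourse under insertions. With deletions, Bhattacharya et al. [5] obtain an $O(1/\epsilon)$-approximation for $k$-median with $\tilde O(k^\epsilon)$ amortized recourse. Bhattacharya, Costa and Farokhnejad [6] obtain a constant factor with $O(\log^2\Delta)$ amortized recourse for aspect ratio $\Delta$. Fan [7] gives bounds on recourse and update time that hold on every execution. The last three works also optimize update time, which we do not. To our knowledge, none of these algorithms is history independent.

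For $k$-center, constant worst-case recourse is achieved in [3, 8]. Closest to our method is [9], which obtains constant expected recourse for $k$-center from nested random maximal independent sets. We apply that construction to each class of equal labels.

**Unlearning and sensitivity.** Ginart et al. [1] and Pan et al. [10] give exact unlearning methods for $k$-means. They aim at fast deletion, and their approximation factors grow with $k$. Varma and Yoshida [11] introduce average sensitivity, in which the deleted element is random, and Yoshida and Ito [12] study it for Euclidean clustering. We bound the worst-case version, which Yoshida and Zhou [13] study for matchings.

**Techniques.** Mettu and Plaxton [14] construct an ordering whose prefixes are all constant-factor $k$-median solutions, without a stability guarantee. Weighted $k$-center was studied by Plesník [15]. Heavy-tailed rescaling to estimate sums appears in precision sampling [16], and sampling facilities in proportion to their cost appears in [17]. Tracking two runs under common randomness through non-expansive steps is a standard stability argument [18]. Chien et al. [19] use it for unlearning and chain the resulting distance bounds across requests by the triangle inequality, as we do in Section 3.2.

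## 2 Preliminaries

Let $(\mathcal X,d)$ be a metric space with a fixed total order for breaking ties, and let $B(x,r)$ denote the closed ball. A *dataset* is a finitely supported weight function $w:\mathcal X\to[0,\infty)$. We write $P$ for its support and $w(B)$ for the total weight in $B$. Two datasets are *adjacent* if they differ at one point. This covers insertion, deletion and an arbitrary change of one weight.

Fix $z\ge1$ and define
$$\mathrm{cost}(S)=\sum_{p\in P}w(p)\,d(p,S)^z,\qquad \mathrm{OPT}_k=\inf_{S\subseteq\mathcal X,\ |S|\le k}\mathrm{cost}(S),$$
with $d(p,\emptyset)=\infty$. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. The letter $C$ denotes constants that depend only on $z$, and $\triangle$ denotes symmetric difference.

An algorithm maps a dataset $w$ and a random seed $\omega$ to a set of centers $T(w,\omega)$. The seed does not depend on the dataset. In particular, the random variables attached to a point of $\mathcal X$ are shared by all datasets.

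**Definition 2.1 (Sensitivity).** The sensitivity of $T$ is the supremum of $\mathbb E_\omega|T(w,\omega)\triangle T(w',\omega)|$ over adjacent $w,w'$.

This quantity also bounds the earth mover's distance between the two output distributions, which is the notion used in [13].

**Definition 2.2 (Exact unlearning).** An update procedure unlearns exactly if, after any sequence of updates fixed in advance, its output has the law of $T(w,\omega)$ for the current dataset $w$.

### 2.1 Random Greedy Nets

For a finite set $A$ and a scale $s\in\mathbb Z$, the set $\mathrm{Net}_s(A)$ is built as follows. Scan $A$ in the order of independent uniform priorities, and keep a point unless an already kept point lies within distance $2^s$. Kept points are more than $2^s$ apart, and every point of $A$ is within $2^s$ of a kept point. Different scales use independent priorities.

**Lemma 2.3 (Non-expansiveness; Censor-Hillel, Haramaty and Karnin [20]).** *Under common priorities, $\mathbb E|\mathrm{Net}_s(A)\triangle\mathrm{Net}_s(A')|\le|A\triangle A'|$.*

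A short proof is included in Appendix A. We also use *random radii* $r_s$, which are independent and uniform on $[2^s/8,\,2^s/4]$. They are nondecreasing in $s$.

## 3 Accuracy and Stability Guarantees for Graded Nets

Put $\theta_i=2^{iz}$ for $i\in\mathbb Z$ and $t_*=\lceil4\cdot33^z\rceil$. Algorithm 1 gives each point an integer *grade* $g(p)$, and hence a *label* $\hat w(p)=\theta_{g(p)}$. It samples in repeated trials and accepts the first $t_*$ trials outright. Later samples must pass Algorithm 2, which looks for a heavy ball that all earlier trials missed. Algorithm 3 turns the grades into an ordering. Each call of Algorithm 2 or 3 uses its own independent part of the seed.

> **Algorithm 1: Grading**
>
> 1. For $i\in\mathbb Z$, let $Q_i=\{p\in P:w(p)<\theta_i\}$. For each trial $t\ge1$, put each $p\in Q_i$ into $A_{i,t}$ independently with probability $w(p)/\theta_i$.
> 2. Let $M_{i,t}=A_{i,t}$ if $t\le t_*$. Otherwise let $M_{i,t}=\mathrm{Certify}\big(Q_i,\theta_i,A_{i,t},\bigcup_{t'<t}A_{i,t'}\big)$.
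> 3. Let $g(p)$ be the largest $i$ such that $\theta_i\le w(p)$ or $p\in\bigcup_tM_{i,t}$.

> **Algorithm 2: Certify$(Q,\theta,A,Z)$**
>
> Let $\varphi(x)=\min\{1,\max\{0,x/\theta-1\}\}$ and $B_s(p)=Q\cap B(p,r_s)$. Let $h_s(p)=\varphi(w(B_s(p)))-\varphi(w(B_{s-1}(p)))$.
>
> 1. Set $N\leftarrow A$ and $y\leftarrow0$.
> 2. For each scale $s$ in increasing order, set $N\leftarrow\mathrm{Net}_s(N)$. Then, for each $p\in N$:
>    - let $\xi_s(p)=\mathbf 1[u_{s,p}<h_s(p)]$, with $u_{s,p}$ uniform on $(0,1)$;
>    - if $B_s(p)\cap Z=\emptyset$, add $h_s(p)+\xi_s(p)$ to $y(p)$;
>    - if $\xi_s(p)=1$, *retire* $p$ by removing it from $N$.
> 3. Return $\{p:y(p)\ge\tau\}$, with $\tau$ uniform on $(0,1)$.

> **Algorithm 3: Ordering**
>
> 1. For each grade $i$, start from all points of grade $i$ and form the nested nets $N_{i,s}=\mathrm{Net}_s(N_{i,s-1})$.
> 2. Let $P_{>i}$ be the set of points of grade above $i$. For each level $j\in\mathbb Z$, set
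> $$S_j=\bigcup_i\{p\in N_{i,j-i}:\ d(p,P_{>i})>r_{j-i}\}.$$
> 3. Sort $P$ by decreasing $\sup\{j:p\in S_j\}$, breaking ties by the fixed order. Let $T_k$ be the first $\min\{k,|P|\}$ points.

Scales below the smallest interpoint distance have no effect, so each loop may start at any such scale.

### 3.1 Guarantees for One Update

**Theorem 3.1 (Constant approximation with constant sensitivity).** *For every $z\ge1$ there is a constant $C$ such that, for every metric space, every $k\ge1$ and all adjacent datasets $w,w'$,*
$$\mathbb E\,\mathrm{cost}(T_k(w))\le C\cdot\mathrm{OPT}_k(w),\qquad \mathbb E\,|T_k(w)\triangle T_k(w')|\le C.$$

The proof uses three properties of the grading. They are proved in Appendices B, C and D.

**Lemma 3.2 (Large labels are rare).** *For distinct $p,p'\in P$ and $x,x'>0$,*
$$\Pr[\hat w(p)\ge x]\le C\,\frac{w(p)}x,\qquad \Pr[\hat w(p)\ge x,\ \hat w(p')\ge x']\le C\,\frac{w(p)w(p')}{xx'}.$$
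*In particular, all grades are finite almost surely.*

**Lemma 3.3 (Heavy balls have a large label nearby).** *If $o\in\mathcal X$ and $w(B(o,a))\ge2\theta_i$, then $\mathbb E\,d(o,\{p:g(p)\ge i\})^z\le Ca^z$.*

**Lemma 3.4 (Stability of the grades).** *Inserting one new point of any weight changes the grades of at most $2(t_*+1)$ existing points in expectation.*

*Remark.* Without the certified trials, Lemma 3.3 would fail. With positive probability the ball would receive no large label, and the nearest one could then be arbitrarily far away.

We also need two properties of the ordering, proved in Appendix E. Both hold for arbitrary fixed grades. Write $R_j(p)=2^{j-g(p)}$, so that $\hat w(p)R_j(p)^z=\theta_j$.

**Lemma 3.5 (Packing and covering).** *For nonempty $P$, the sets $S_j$ decrease from $P$ to a single point as $j$ increases. For every seed and every $j$:*

1. *distinct $p,p'\in S_j$ satisfy $d(p,p')>\max\{R_j(p),R_j(p')\}/8$;*
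2. *each $p\in P$ has a point $p'\in S_j$ with $g(p')\ge g(p)$ and $d(p,p')\le5R_j(p)$.*

**Lemma 3.6 (Stability of the ordering).** *If one graded point is added to the input of Algorithm 3, then $\mathbb E|T_k\triangle T_k'|\le72$ for every $k$.*

*Sketch of proof of Theorem 3.1.* Sensitivity follows by composing Lemmas 3.4 and 3.6. For accuracy, let $J$ be the first level with $|S_J|\le k$, and compare $T_k$ with a near-optimal solution $O$. By Lemmas 3.2, 3.3 and 3.5, each cluster of $O$ either is served at a constant multiple of its own cost in expectation, or is *bad* and costs an extra $O(\theta_J)$. There are at most as many bad clusters as points that have a large label and lie far from $O$. A bad cluster is also cheap to merge with a neighbor. Hence, if bad clusters can matter, there is a good solution $O'$ with fewer than $k$ centers. A large value of $J$ then forces at least two large labels far from $O'$, and the pair bound of Lemma 3.2 makes the sum over levels converge. The full proof is in Appendix F.

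**Running time.** Let $n=|P|$. Certify can return a point only when $\min_pw(p)<\theta_i<w(P)$, and only $O(1+\log\Delta)$ scales matter. It returns nothing once every ball of weight above $\theta_i$ in $Q_i$ contains an earlier sample. By a union bound, this takes $O(1+\log n)$ trials in expectation. For larger $i$, we only need the largest index at which each point is sampled in the first $t_*$ trials, and this index can be drawn directly. The expected time is therefore polynomial in $n$, $\log\Delta$ and the logarithm of the weight ratio.

**Necessity of randomness.** Some recourse is unavoidable, since a finite approximation ratio forces $T=P$ whenever $T\subseteq P$ and $|P|\le k$. Without randomness, nearly the trivial recourse is unavoidable. The proof, in Appendix G, is a Ramsey argument of the kind used by Naor and Stockmeyer [21].

**Proposition 3.7.** *For every $k$ there is a dimension $D$ with the following property. Suppose a deterministic rule assigns to each unweighted $P\subseteq\{0,1\}^D$ at most $k$ centers $T(P)\subseteq P$ of Euclidean cost at most $\alpha\,\mathrm{OPT}_k$. Then its sensitivity is at least $k/(2(3\alpha)^{2/z})$.*

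### 3.2 Updating Multiple Data Points

**Sequential updates.** Draw the seed once, and after each request publish $T_k$ of the current dataset. Nothing accumulates over time, because earlier datasets play no role in this output.

**Batch updates.** Datasets that differ at $m$ points are joined by $m$ adjacent pairs, so the triangle inequality applies. Together with Theorem 3.1, these two observations give the following.

**Corollary 3.8.** *For every sequence of requests chosen independently of the seed, this procedure unlearns exactly. At every step and for every $k$, its expected cost is at most $C\cdot\mathrm{OPT}_k$, and a request that touches $m$ points has expected recourse at most $Cm$.*

## 4 Limitations and Conclusion

**Limitations.** Both bounds hold in expectation and require the requests to be independent of the seed. We do not know whether exact unlearning is compatible with constant recourse on every execution. We control the set of centers, but not the number of points that switch clusters. Our constants are large, and we handle an update by recomputation in polynomial time.

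**Conclusion.** In every metric space, $k$-median and $k$-means admit constant-factor solutions that depend on each data point through only $O(1)$ centers in expectation. Up to constant factors, exact unlearning therefore costs nothing in expected accuracy or expected recourse, even when one ordering must serve all values of $k$.

## References

[1] A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: Data deletion in machine learning. NeurIPS 2019.

[2] S. Lattanzi, S. Vassilvitskii. Consistent k-clustering. ICML 2017.

[3] J. Łącki, B. Haeupler, C. Grunau, V. Rozhoň, R. Jayaram. Fully dynamic consistent k-center clustering. SODA 2024.

[4] H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, O. Svensson. Consistent k-clustering for general metrics. SODA 2021.

[5] S. Bhattacharya, M. Costa, N. Garg, S. Lattanzi, N. Parotsidis. Fully dynamic k-clustering with fast update time and small recourse. FOCS 2024.

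[6] S. Bhattacharya, M. Costa, E. Farokhnejad. Fully dynamic k-median with near-optimal update time and recourse. arXiv:2411.03121.

[7] C. Fan. Dynamic k-median with worst-case update time and recourse. arXiv:2611.17296.

[8] S. Forster, A. Skarlatos. Dynamic consistent k-center clustering with optimal recourse. SODA 2025.

[9] S. Bhattacharya, M. Costa, E. Farokhnejad, S. Lattanzi, N. Parotsidis. Almost optimal fully dynamic k-center clustering with recourse. ICML 2025.

[10] C. Pan, J. Sima, S. Prakash, V. Rana, O. Milenkovic. Machine unlearning of federated clusters. ICLR 2023.

[11] N. Varma, Y. Yoshida. Average sensitivity of graph algorithms. SODA 2021.

[12] Y. Yoshida, S. Ito. Average sensitivity of Euclidean k-clustering. NeurIPS 2022.

[13] Y. Yoshida, S. Zhou. Sensitivity analysis of the maximum matching problem. ITCS 2021.

[14] R. Mettu, C. G. Plaxton. The online median problem. SIAM Journal on Computing, 2003.

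[15] J. Plesník. A heuristic for the p-center problem in graphs. Discrete Applied Mathematics, 1987.

[16] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.

[17] A. Meyerson. Online facility location. FOCS 2001.

[18] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML 2016.

[19] E. Chien, H. Wang, Z. Chen, P. Li. Certified machine unlearning via noisy stochastic gradient descent. NeurIPS 2024.

[20] K. Censor-Hillel, E. Haramaty, Z. Karnin. Optimal dynamic distributed MIS. PODC 2016.

[21] M. Naor, L. Stockmeyer. What can be computed locally? SIAM Journal on Computing, 1995.

## A Proof of Lemma 2.3

Let $I(G)$ be the greedy maximal independent set of a graph $G$ under a uniformly random order. By the triangle inequality, it suffices to prove $\mathbb E|I(G)\triangle I(G-v)|\le1$ for every vertex $v$. We use induction on the number $n$ of vertices and condition on the first vertex $u$. Let $\Gamma[u]$ be its closed neighborhood.

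- If $u=v$, then $I(G)=\{v\}\cup I(G-\Gamma[v])$. The graphs $G-v$ and $G-\Gamma[v]$ differ in $\deg v$ vertices, so by induction the expected difference is at most $1+\deg v$.
- If $u$ is a neighbor of $v$, the two sets coincide.
- Otherwise, induction on $G-\Gamma[u]$ gives at most $1$.

The average is at most $\big(1+\deg v+(n-1-\deg v)\big)/n=1$. ∎

## B Proof of Lemma 3.2

Let $K_i(p)$ be the smallest set of the form $Q_i\cap B(p,r)$ with weight above $\theta_i$, if there is one. Suppose $t>t_*$ and $p\in M_{i,t}$. Then $y(p)>0$, so at some scale $h_s(p)>0$ and $B_s(p)$ misses all earlier trials. The inequality $h_s(p)>0$ forces $w(B_s(p))>\theta_i$. Hence $K_i(p)$ exists and misses all earlier trials, which has probability at most $e^{-(t-1)}$.

Put $c_t=1$ for $t\le t_*$ and $c_t=e^{-(t-1)}$ otherwise. Since $M_{i,t}\subseteq A_{i,t}$,
$$\Pr[p\in M_{i,t}]\le c_t\,w(p)/\theta_i .$$

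Next let $p\ne p'$ and $t\le t'$. The event $\{p\in M_{i,t},\ p'\in M_{i,t'}\}$ requires $p\in A_{i,t}$ and $p'\in A_{i,t'}$. If $t'>t_*$, it also requires $K_i(p')$ to miss the trials before $t'$. These conditions either contradict each other or concern disjoint sets of sampling coins. The probability is thus at most $c_{t'}w(p)w(p')/\theta_i^2$.

Let $M_i=\bigcup_tM_{i,t}$. We have $\sum_ttc_t\le C$, and different indices $i$ use independent randomness. So for all $i,i'$,
$$\Pr[p\in M_i]\le C\,\frac{w(p)}{\theta_i},\qquad\Pr[p\in M_i,\ p'\in M_{i'}]\le C\,\frac{w(p)w(p')}{\theta_i\theta_{i'}}.$$
If $x>w(p)$, then $\hat w(p)\ge x$ requires $p\in M_i$ for some $\theta_i\ge x$. Summing geometric series proves both bounds when $x>w(p)$ and $x'>w(p')$. If $x\le w(p)$, the first bound is trivial, and the second follows from the first bound for $p'$. The case $x'\le w(p')$ is symmetric. ∎

## C Proof of Lemma 3.3

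A point of weight at least $\theta_i$ has grade at least $i$. We may therefore assume that all data points in $B(o,a)$ belong to $Q_i$, which implies $a>0$.

For $j\ge0$, let $a_j=33^ja$, and let $t_j$ be the first trial $t$ for which $A_{i,t}$ meets $B(o,a_j)$. Call $j$ *successful* if $t_j\le t_*$, or if the annulus $B(o,a_{j+1})\setminus B(o,a_j)$ contains no sample from trials $1,\dots,t_j$.

**A successful $j$ gives a point of grade at least $i$ in $B(o,a_j)$.** This is immediate if $t_j\le t_*$. Otherwise, consider the call of Certify for trial $t_j$, and call its samples in $B(o,a_j)$ *inner*. Choose $s$ with $16a_j\le2^s<32a_j$. Three facts hold.

- Inner samples are more than $32a_j$ away from all other samples of this trial. So each net step up to scale $s$ keeps an inner sample if one is present.
- Since $r_s\le8a_j$, the balls around inner samples at scales up to $s$ lie in $B(o,a_{j+1})$. They therefore miss $Z$.
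- Since $r_s\ge2a_j$, the ball $B_s(p)$ of an inner sample $p$ has weight at least $2\theta_i$.

If an inner sample retires by scale $s$, it has $y\ge1$. If none does, some inner sample stays in the net through scale $s$. Its increments $h$ telescope to $1$, so again $y\ge1$. In both cases Certify returns an inner sample.

**The first successful index $j^*$ is small.** Put $\Lambda=33^z$, $\beta=t_*$ and
$$Y_j=\Lambda^j\,t_j^\beta\,\mathbf 1[j^*\ge j].$$
Condition on all sampling coins in $B(o,a_j)$, which determine $Y_j$. If $j^*<j$ or $t_j\le t_*$, then $Y_{j+1}=0$.

Otherwise, let $t^\circ$ be the first trial with a sample in the next annulus. It is independent of the conditioning and is geometric or infinite, so $\Pr[t^\circ=m]$ is nonincreasing in $m$. We have $j^*>j$ exactly when $t^\circ\le t_j$, and then $t_{j+1}=t^\circ$. By Chebyshev's sum inequality,
$$\sum_{m\le t_j}\Pr[t^\circ=m]\,m^\beta\le\frac1{t_j}\sum_{m\le t_j}m^\beta\le t_j^\beta\Big(\frac1{\beta+1}+\frac1{t_j}\Big)\le\frac{t_j^\beta}{2\Lambda}.$$
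Hence $\mathbb EY_{j+1}\le\mathbb EY_j/2$.

Finally, $t_0$ is geometric with success probability at least $1-e^{-2}$, so $\mathbb EY_0\le C$. Therefore $\mathbb E\,a_{j^*}^z\le a^z\sum_j\mathbb EY_j\le Ca^z$. ∎

## D Proof of Lemma 3.4

Let $w'$ be obtained by inserting $q\notin P$. Primes denote quantities in the run on $w'$. For indices $i$ with $\theta_i\le w'(q)$, the sets $M_{i,t}$ do not change.

Fix any other $i$, and write $\theta=\theta_i$, $Q=Q_i$ and $\eta=w'(q)/\theta$. For $t\le t_*$ we have $\mathbb E|M_{i,t}\triangle M'_{i,t}|=\eta$. We will show that for $t>t_*$,
$$\mathbb E|M_{i,t}\triangle M'_{i,t}|\le(42+18t)\,e^{-(t-1)}\,\eta.\tag{1}$$
Since $t_*\ge132$, the sum over all $t$ is then at most $(t_*+1)\eta$. The values of $\eta$ sum to at most $2$ over $i$, which proves the lemma.

Fix $t>t_*$. Let $N_s$ be the set $N$ just after the net step at scale $s$, and let $\bar N_s$ be the set after the retirements at that scale. For $p\in Q$, let $e(p)$ be the first scale with $r_s\ge d(p,q)$. Call $p$ a *holder* if $p\in N_{e(p)}$, and define its *load* as $b(p)=w(B_{e(p)}(p))$. Holders and loads refer to the run without $q$.

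**Step 1: there are few holders of small load.** We claim that for every $m>0$,
$$\mathbb E\,\#\{\text{holders with }b(p)<m\}\le m/\theta+3.\tag{2}$$
Every holder is a sample, so (2) is clear if $w(Q)<m$. Otherwise, let $\rho>0$ be the smallest radius with $w(Q\cap B(q,\rho))\ge m$. The expected number of samples at distance less than $\rho$ from $q$ is at most $m/\theta$.

Any other holder $p$ has $2^s\ge4\rho$ at $s=e(p)$. If its load is below $m$, then $B(p,r_s)$ does not contain $B(q,\rho)$, so
$$d(p,q)\le r_s<d(p,q)+\rho .$$
For a fixed $s$, the set $N_s$ is independent of $r_s$ and has at most one point within $2^s/4$ of $q$. Scale $s$ thus contributes at most $\min\{1,8\rho/2^s\}$ in expectation. The sum over $2^s\ge4\rho$ is at most $3$, which proves (2).

**Step 2: the new point perturbs the increments only slightly.** We claim that
$$I:=\mathbb E\sum_s\sum_{p\in N_s}|h_s(p)-h'_s(p)|\le10\eta.\tag{3}$$
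Fix $p\in Q$ and put $\delta_s=\varphi(w'(B'_s(p)))-\varphi(w(B_s(p)))$. Then $h'_s(p)-h_s(p)=\delta_s-\delta_{s-1}$. We have $\delta_s=0$ for $s<e(p)$. For $s\ge e(p)$ we have $\delta_s=\psi(w(B_s(p)))$, where
$$\psi(x)=\theta^{-1}\cdot\mathrm{length}\big([x,x+\eta\theta]\cap[\theta,2\theta]\big).$$
The function $\psi$ is unimodal, takes values in $[0,\eta]$, and vanishes for $x\ge2\theta$. The balls grow with $s$, so $(\delta_s)$ has total variation at most $2\eta$, and it vanishes identically if $b(p)\ge2\theta$. Since the sets $N_s$ decrease, only holders contribute to $I$. Applying (2) with $m=2\theta$ gives (3).

**Step 3: tracking the two runs.** Let $v_s(p)=h_s(p)\mathbf 1[p\in N_s]$, and set $\xi_s(p)=0$ for $p\notin N_s$. Define $v'_s$ and $\xi'_s$ likewise.

By Lemma 2.3, the net step does not increase the expected symmetric difference. Now condition on everything before the retirement coins of scale $s$. A point of $N_s\triangle N'_s$ leaves the symmetric difference with probability $|v_s(p)-v'_s(p)|$. A point of $N_s\cap N'_s$ enters it with probability $|v_s(p)-v'_s(p)|$. Hence
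$$\mathb{E}|\bar N_s\triangle\bar N'_s|\le\mathbb E|\bar N_{s-1}\triangle\bar N'_{s-1}|-\mathbb E\!\!\sum_{p\in N_s\triangle N'_s}\!\!|v_s-v'_s|+\mathbb E\!\!\sum_{p\in N_s\cap N'_s}\!\!|v_s-v'_s|.$$
Initially the expected difference is $\eta$, and the last terms sum to at most $I$. By telescoping, the subtracted terms sum to at most $\eta+I$. Therefore
$$\mathbb E\sum_{s,p}|v_s(p)-v'_s(p)|\le\eta+2I\le21\eta .$$
Put $x_s=v_s+\xi_s$. The coins are shared, so $\mathbb E|\xi_s(p)-\xi'_s(p)|=\mathbb E|v_s(p)-v'_s(p)|$. This gives
$$\mathbb E\sum_{s,p}|x_s(p)-x'_s(p)|\le42\eta.\tag{4}$$

**Step 4: the earlier trials damp the difference.** Let $f_s(p)=\mathbf 1[B_s(p)\cap Z=\emptyset]$. Then $y=\sum_sf_sx_s$ and $f'_s\le f_s$, so
$$\|y-y'\|_1\le\sum_{s,p}f'_s\,|x_s-x'_s|+\sum_{s,p}(f_s-f'_s)\,x_s.\tag{5}$$
The nets, balls and values $x,x'$ are independent of $(Z,Z')$. Condition on them.

If $x_s(p)\ne x'_s(p)$, then $w'(B'_s(p))>\theta$, so $f'_s(p)=1$ with probability at most $e^{-(t-1)}$. By (4), the first sum in (5) has expectation at most $42e^{-(t-1)}\eta$.

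A nonzero term of the second sum requires $p$ to be a holder, $s\ge e(p)$ and $w(B_s(p))>\theta$. It also requires $q\in Z'$ and $B_s(p)\cap Z=\emptyset$. These last two events are independent, and their joint probability is at most
$$t\eta\,\exp\big(-(t-1)\max\{1,b(p)/\theta\}\big).$$
Also $\sum_sx_s(p)\le2$. Group the holders by $m=\max\{1,\lfloor b(p)/\theta\rfloor\}$ and apply (2). The second sum then has expectation at most
$$2t\eta\sum_{m\ge1}(m+4)e^{-(t-1)m}\le18t\,e^{-(t-1)}\eta .$$

The threshold $\tau$ is uniform, shared and independent of $(y,y')$. Hence $\mathbb E|M_{i,t}\triangle M'_{i,t}|\le\mathbb E\|y-y'\|_1$, which proves (1). ∎

## E Proofs of Lemmas 3.5 and 3.6

**Proof of Lemma 3.5.** The nets are nested and the radii are nondecreasing, so $S_{j+1}\subseteq S_j$. For very small $j$, every point qualifies. For very large $j$, only the single net point of the highest grade qualifies.

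For packing, let $p,p'\in S_j$ with $i=g(p)\le g(p')$. If the grades are equal, then $d(p,p')>2^{j-i}$. Otherwise $d(p,p')>r_{j-i}\ge2^{j-i}/8$.

For covering, a point of grade $i$ lies within $\sum_{s\le j-i}2^s=2\cdot2^{j-i}$ of $N_{i,j-i}$. If that net point is not in $S_j$, then a point of higher grade lies within a further $2^{j-i}/4$, and we repeat the argument from there. The process ends because $P$ is finite. The total distance is at most $\frac94\sum_{i'\ge i}2^{j-i'}\le5\cdot2^{j-i}$. ∎

**Proof of Lemma 3.6.** Let $q$ be the added point and $i$ its grade. If $|P|\le k$, then $|T_k\triangle T'_k|\le2$. Assume from now on that $|P|>k$.

*A fixed level.* We first show that $D_j=|S_j\triangle S'_j|$ satisfies $\mathbb ED_j\le4$. Grades above $i$ are unaffected. Grade $i$ contributes at most $1$ in expectation, by applying Lemma 2.3 at each scale.

For a grade $l<i$, the nets are unchanged, and at most one point $p_l\in N_{l,j-l}$ lies within $2^{j-l}/4$ of $q$. Only this point can change its status, and it does so only if
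$$d(p_l,q)\le r_{j-l}<d(p_l,P_{>l}).$$
Condition on the nets, which are independent of the radii. Let $l^*<i$ be the highest grade for which such a point exists. It contributes at most $1$. For $l<l^*$ we have $p_{l^*}\in P_{>l}$, so
$$d(p_l,P_{>l})\le d(p_l,q)+2^{j-l^*}/4 .$$
The status of $p_l$ therefore changes with probability at most $2\cdot2^{l-l^*}$. These probabilities sum to at most $2$, so $\mathbb ED_j\le4$.

*The cutoff level is nearly deterministic.* Let $J=\min\{j:|S_j|\le k\}$. For two seeds $\omega,\tilde\omega$, map each $p\in S_{j+7}(\omega)$ to a point of $S_j(\tilde\omega)$ within distance $5R_j(p)$. Two points with the same image would be within $10\max\{R_j(p),R_j(p')\}$ of each other. Packing at level $j+7$ puts them more than $16\max\{R_j(p),R_j(p')\}$ apart, so the map is injective.

It follows that $J(\omega)\le J(\tilde\omega)+7$. Hence $J\in[j_0,j_0+7]$ for some $j_0$ that depends only on the graded input and $k$.

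*The first $k$ points.* We can write $T_k=S_J\cup(S_{J-1}\cap\mathcal X_0)$ for an initial segment $\mathcal X_0$ of the tie-breaking order. The set $T^\circ=S'_J\cup(S'_{J-1}\cap\mathcal X_0)$ is a prefix of the new ordering, and $|T_k\triangle T^\circ|\le D_J+D_{J-1}$. Since $T'_k$ is also a prefix,
$$|T^\circ\triangle T'_k|=\big||T^\circ|-k\big|\le D_J+D_{J-1}.$$
Therefore $\mathbb E|T_k\triangle T'_k|\le2\sum_{j=j_0-1}^{j_0+7}\mathbb ED_j\le72$. ∎

## F Proof of Theorem 3.1

**Sensitivity.** Consider an insertion, and condition on the seed of the grading. If $m$ existing points change grade, the two graded sets are joined by $1+2m$ insertions and deletions of graded points. By Lemmas 3.6 and 3.4, the expected change is at most $72(1+4(t_*+1))$. Deletions are symmetric, and a change of weight is a deletion followed by an insertion.

**Accuracy.** If $|P|\le k$, the cost is zero. Otherwise, fix any nonempty $O\subseteq\mathcal X$ with $|O|\le k$, and partition $P$ into its Voronoi cells $P_o$. By adding centers from $P$, and replacing centers of empty cells by points of $P$, we may assume that $|O|=k$ and that all cells are nonempty. These changes do not increase the cost. Write
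$$W_o=w(P_o),\qquad\Phi_o=\sum_{p\in P_o}w(p)d(p,o)^z,\qquad\Phi=\sum_o\Phi_o>0 .$$
It suffices to prove $\mathbb E\,\mathrm{cost}(T_k)\le C\Phi$. With $J=\min\{j:|S_j|\le k\}$, we have $S_J\subseteq T_k\subseteq S_{J-1}$ and $|S_{J-1}|\ge k+1$.

**Step 1: remote points.** For a finite nonempty center set $V$, call $p\in P$ *$j$-remote from $V$* if $d(p,V)>R_j(p)/16$. Equivalently, $\hat w(p)\,(16\,d(p,V))^z>\theta_j$. Let $L_j(V)$ be the number of such points.

By packing, each center $o$ has at most one $p\in S_j$ with $d(p,o)\le R_j(p)/16$. Hence
$$|S_j|\le|V|+L_j(V).\tag{6}$$
The product $L_j(V)\,(L_j(V')-1)_+$ is at most the number of ordered pairs of distinct points that are $j$-remote from $V$ and from $V'$ respectively. Lemma 3.2 gives
$$\mathbb E\big[L_j(V)\,(L_j(V')-1)_+\big]\le C\,\mathrm{cost}(V)\,\mathrm{cost}(V')/\theta_j^2.\tag{7}$$

**Step 2: two radii for each cluster.** Let $\gamma=2^{-z}/4$ and $\gamma'=\gamma/320^z$. Define
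$$F_o=d\big(o,\{p\in P:\hat w(p)\ge\gamma W_o\}\big),\qquad G_o=\max\{d(p,o):p\in P_o,\ \hat w(p)\ge\gamma'W_o\},$$
where an empty maximum is $0$.

By Markov's inequality, the ball around $o$ of radius $(2\Phi_o/W_o)^{1/z}$ has weight at least $W_o/2$. The largest $i$ with $\theta_i\le W_o/4$ satisfies $\theta_i>\gamma W_o$, so Lemma 3.3 bounds $\mathbb EF_o^z$ by $C\Phi_o/W_o$. Bounding the maximum in $G_o^z$ by a sum and applying Lemma 3.2 gives the same bound for $\mathbb EG_o^z$. Thus
$$\mathbb E\big[W_o(F_o^z+G_o^z)\big]\le C\Phi_o.\tag{8}$$

Put $b_o=5(\theta_J/(\gamma W_o))^{1/z}$. By covering at level $J$, there is a point $p_o\in S_J\subseteq T_k$ with
$$\hat w(p_o)\ge\gamma W_o,\qquad d(o,p_o)\le F_o+b_o .$$
Call $o$ *bad* if $d(o,T_k)>\max\{2F_o,G_o\}$, and let $U$ be the number of bad centers. A bad center has $F_o<b_o$, so $d(o,p_o)\le2b_o$ and $W_o\,d(o,T_k)^z\le C\theta_J$. Combining $\mathrm{cost}(T_k)\le2^z\big(\Phi+\sum_oW_o\,d(o,T_k)^z\big)$ with (8) yields
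$$\mathbb E\,\mathrm{cost}(T_k)\le C\Phi+C\,\mathbb E[\theta_JU].\tag{9}$$

**Step 3: two bounds on the number of bad centers.** We first show that
$$U\le L_{J-1}(O).\tag{10}$$
Suppose that $o$ is bad and that some $p\in T_k\cap P_o$ is not $(J-1)$-remote from $O$. Since $d(p,o)>G_o$, we have $\hat w(p)<\gamma'W_o$. So $p\ne p_o$, and
$$R_{J-1}(p)=\tfrac12\big(\theta_J/\hat w(p)\big)^{1/z}>32\,b_o .$$
Then $d(p,p_o)\le R_{J-1}(p)/16+2b_o<R_{J-1}(p)/8$, which contradicts packing in $S_{J-1}$. The non-remote points of $T_k$ therefore lie in cells that are not bad, and by Step 1 there is at most one in each cell. Since $|T_k|=|O|=k$, this proves (10).

Next, let $\sigma_o=d(o,O\setminus\{o\})$. If $o$ is bad, then $p_o\notin P_o$, since otherwise $d(o,T_k)\le G_o$. In particular $U=0$ when $k=1$, so assume $k\ge2$. As $p_o$ is at least as close to another center as to $o$, we get $\sigma_o\le2d(o,p_o)\le4b_o$. With $K=20^z/\gamma$, it follows that
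$$U\le m_J,\qquad\text{where }m_j=\#\{o\in O:W_o\sigma_o^z\le K\theta_j\}.\tag{11}$$

**Step 4: summing over levels.** The sequence $\theta_jm_j$ is deterministic and nondecreasing. It vanishes for small $j$ and tends to infinity. Let $j_1$ be the first index with $\theta_{j_1}m_{j_1}>\Phi$. If $J<j_1$, then $\theta_JU\le\Phi$ by (11).

Join each center of $O$ to one nearest other center. Every subgraph of this graph has at most as many edges as vertices, so the graph is $3$-colorable. Among the centers counted by $m_{j_1}$, choose a largest color class $H$, so that $|H|\ge m_{j_1}/3>0$. Each member of $H$ has its chosen neighbor in $O'=O\setminus H$. Using $\Phi<3|H|\theta_{j_1}$, we obtain
$$\mathrm{cost}(O')\le2^z\big(\Phi+|H|K\theta_{j_1}\big)\le C\,|H|\,\theta_{j_1}.$$

On the event $J=j$, inequality (6) gives $k+1\le k-|H|+L_{j-1}(O')$. That is, $L_{j-1}(O')-1\ge|H|$. By (10) and (7),
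$$\mathbb E\big[\theta_JU\,\mathbf 1[J=j]\big]\le\frac{\theta_j}{|H|}\,\mathbb E\big[L_{j-1}(O)\,(L_{j-1}(O')-1)_+\big]\le C\,\Phi\,\frac{\theta_{j_1}}{\theta_j}.$$
Summing over $j\ge j_1$ gives $\mathbb E[\theta_JU]\le C\Phi$. Substituting into (9) and taking the infimum over $O$ completes the proof. ∎

## G Proof of Proposition 3.7

Let $n=4k$. To indices $a_1<\dots<a_{2n-1}$ in $[D]$, associate the dataset of points
$$x_i=e_{a_i}+e_{a_{i+1}}+\dots+e_{a_{i+n-1}},\qquad i=1,\dots,n .$$
These points satisfy $\|x_i-x_{i'}\|=\sqrt{2|i-i'|}$. Color the index set by the subset $I\subseteq[n]$ of positions that the rule selects.

By Ramsey's theorem, for large $D$ there are $2n$ indices all of whose $(2n-1)$-subsets have the same color $I$. The first and the last $2n-1$ of these indices give datasets $\{x_1,\dots,x_n\}$ and $\{x_2,\dots,x_{n+1}\}$. The rule selects the points indexed by $I$ from the first and by $I+1$ from the second. If $I$ has $\rho$ maximal runs of consecutive integers, these outputs differ in $2\rho$ points. The datasets are two updates apart, so the sensitivity is at least $\rho$.

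Choosing the second point of each block of four shows that $\mathrm{OPT}_k\le3k\cdot2^z$. At most $k+2\rho\cdot(k/\rho)=3k$ positions lie within $k/\rho$ of $I$. The remaining positions, at least $k$ of them, have total cost at least $k(2k/\rho)^{z/2}$. Hence $(2k/\rho)^{z/2}\le3\alpha2^z$, which gives $\rho\ge k/(2(3\alpha)^{2/z})$. ∎
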